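\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{expl}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\CC{\mathcal{C}}
\newcommand\ZZ{\mathcal{Z}}
\newcommand\OO{\mathcal{O}}
\newcommand\dd{\mathbf{d}}
\newcommand\muu{\bar\mu}
\newcommand\tO{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Behavior of Fr\'echet mean beyond the Central Limit Theorem on spheres and compact homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

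\begin{document}
\maketitle

\begin{abstract}
We prove an Edgeworth expansion, in total variation, for the sample Fr\'echet mean on every compact connected homogeneous Riemannian manifold. The distribution must have a smooth density and a unique mean with positive definite Hessian. The density may be positive on the cut locus of the mean. If the cut locus has codimension $c$, the expansion has $2c-1$ correction terms and its error is $O(n^{-c+\delta})$ for every $\delta>0$. Under the same assumptions we obtain (i)~explicit formulas for the first correction and the bias; (ii)~expansions of all moments; and (iii)~on the sphere $S^d$ with $d\ge2$, one more term, of order $n^{-d}$. The earlier terms are rational in finitely many linear functionals of the density, as in the classical theory. This last term involves the smallest eigenvalue of the Hessian and is not even a smooth function of the density.
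\end{abstract}

\noindent AMS 2020 Subject Classification: \emph{60F05, 62E20, 62H11, 62R30}

\section{Introduction}

Central Limit Theorems (CLT) for intrinsic Fr\'echet means were first obtained from a Taylor expansion of the sample Fr\'echet function \cite{BP05,BL17}. The obstacle to this method is the cut locus, where the squared distance is not differentiable. For the limit law, the obstacle has been overcome on the circle \cite{HH15}, on spheres \cite{BL17,EH19,Tra19} and, under mild geometric conditions, on compact manifolds \cite{HLW24}; see also \cite{Cao26}.

The limit law can describe the sample mean poorly even for large samples \cite{HEH20}, so one wants the terms that follow it. Here the obstacle remains. The Edgeworth expansions of Bhattacharya and Ghosh \cite{BG78}, which are invoked for Fr\'echet means in \cite{BP05}, need a loss that is several times differentiable on a fixed neighborhood of the mean, with moment conditions on its derivatives. Pennec's expansions of the bias and covariance \cite{Pen19} need a small support. Neither applies to a density that is positive everywhere, such as a von Mises--Fisher density. To our knowledge, no Edgeworth expansion has been proved for such densities, even on $S^1$ or $S^2$.

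Our starting point is an observation of Tran \cite{Tra19}. At distance $s$ from the antipode, the $j$-th derivative tensor of the squared distance on $S^d$ has size $s^{1-j}$, and the volume element makes it integrable when $j\le d$. (He computes these tensors for $j\le4$.) This suggests that the dimension decides how many terms of the classical theory survive. Tran also notes that his computation does not carry over to Fr\'echet functions on other symmetric spaces.

We determine the number of surviving terms on spheres, and give a lower bound for it on all compact homogeneous spaces. Assume that the density is smooth, the mean is unique and the Hessian at the mean is positive definite. Let $c$ be the codimension of the cut locus. Then the rescaled sample mean has an Edgeworth expansion with $2c-1$ correction terms and error $O(n^{-c+\delta})$ in total variation (Theorem~\ref{thm:main}). This covers spheres, flat tori, projective spaces, Kendall's planar shape spaces, Stiefel and Grassmann manifolds, and compact connected Lie groups. On $S^d$ it goes about twice as far as Tran's bound suggests: a Taylor expansion to order $n^{-j/2}$ uses the tensor of order $j+2$, which is integrable only for $j\le d-2$.

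On $S^d$ with $d\ge2$ we also find the next term (Theorem~\ref{thm:sphere}). It contains an integral over a ball whose radius is $\pi$ divided by the smallest eigenvalue of the Hessian, and it does not depend smoothly on the density. So the Edgeworth series on $S^d$ has the classical form for exactly its first $2d-1$ corrections.

The method avoids high derivatives. We count the critical points of a smoothed sample Fr\'echet function with the signs of their Hessian determinants. The expected count involves only gradients and minors of Hessians, and minors are divergences (Section~\ref{s:tensors}). The signed count can differ from the global minimum when an observation lies within about $1/n$ of the cut locus of the sample mean. This has probability about $n^{1-c}$, which is not small when $c=1$. An integration by parts in the sample shows that the difference averages out, and gains a further factor $1/n$ (Section~\ref{s:means}).

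Several tools are borrowed. Densities of estimators were derived from estimating equations and the intensity of their solutions in \cite{Fie82,Sko90,JW98,AFR00}. Signed counts and double forms are standard for random fields \cite{AT07}. The use of the divergence structure of minors follows \cite{Bal77}, and the interpolation from smooth test functions to total variation is in the spirit of \cite{BC14}.

\section{Basic notations and principal results}

\subsection{Basic notations}

Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$ whose isometry group $G$ acts transitively. Write $\dd$ for the distance and $\rho_y(x)=\frac12\dd^2(x,y)$. For i.i.d.\ points $X,X_1,\dots,X_n$ with law $\mu$, set
\[ F(x)=\EE\rho_X(x),\qquad S(x)=\sum_{i=1}^n\rho_{X_i}(x). \]
We use the following assumptions.
\begin{enumerate}
\item[A1.] $d\mu=f\,dV$ with $f\in C^\infty(M)$. The density may have zeros.
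\item[A2.] The Fr\'echet function $F$ has a unique minimizer $p$.
\item[A3.] The Hessian $H$ of $F$ at $p$ is positive definite.
\end{enumerate}
Under A1, $F$ is smooth (Section~\ref{ss:minors}), and $S$ almost surely has a unique minimizer $\muu_n$ \cite{AM14}. Let $g_n$ be the density of $Z_n=\sqrt n\log_p\muu_n$, which exists by Proposition~\ref{prop:regular}. Let $\lambda$ be the smallest eigenvalue of $H$.

We use normal coordinates on a small closed ball $U$ about $p=0$. On $U$, the symbols $\nabla$ and $\nabla^2$ denote the coordinate gradient and Hessian in the variable $x$. Put
\[ \Sigma(x)=\EE\big[\nabla\rho_X(x)\nabla\rho_X(x)^\top\big],\qquad \Sigma=\Sigma(0),\qquad \Gamma=H^{-1}\Sigma H^{-1}, \]
and let $\gamma$ be the density of the normal law $\mathcal N(0,\Gamma)$.

Let $\CC_y$ be the cut locus of $y$ and $s(x,y)=\dd(x,\CC_y)$. A homogeneous manifold is real analytic, so $\CC_y$ is a compact subanalytic set of dimension less than $d$ \cite{Buc77}. Set
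\[ c=d-\dim\CC_y . \]
For example, $c=d$ on $S^d$, $c=2$ on $\mathbb{CP}^m$, $c=3$ on $SU(m)$, and $c=1$ on flat tori, $\mathbb{RP}^d$ and $SO(m)$, all with their standard metrics. By \cite[Theorem 0.1]{BM88}, $\CC_y$ is an analytic image of a compact manifold of dimension $d-c$. It is therefore covered by $O(t^{c-d})$ balls of radius $t$, and its $t$-neighborhood has volume $O(t^c)$. Homogeneity and Fubini's theorem give
\begin{equation}\label{eq:tube}
\operatorname{vol}\{y: s(x,y)\le t\}\le Ct^c\quad\text{for all }x\in M,\ t>0 .
\end{equation}

Let $\mathcal A=\bigoplus_{k=0}^d\Lambda^k\mathbb C^d\otimes\Lambda^k\mathbb C^d$ be the algebra of double forms, with the wedge product in each factor. It is commutative. Write $A_k$ or $[A]_k$ for the component of degree $k$ of $A\in\mathcal A$, and identify the components of degree $0$ and $d$ with scalars. A matrix $B$ is identified with $\sum B_{ij}e_i\otimes e_j$. The coefficients of $B^k/k!$ are then the $k\times k$ minors of $B$, so
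\[ [e^B]_d=\det B. \]
Let $R_n$ be the automorphism of $\mathcal A$ that multiplies degree $k$ by $n^{-k}$.

\begin{definition}
For $0<r\le1/2$, an \emph{$r$-smoothing} is a $G$-invariant $C^\infty$ function $\sigma_y(x)$ on $M\times M$ that equals $\rho_y(x)$ when $s(x,y)\ge r$ and satisfies
\[ |\sigma-\rho|\le Cr,\qquad|\nabla\sigma|\le C,\qquad|\nabla^2\sigma|\le C/r . \]
In a family of smoothings, $C$ is always independent of $r$. We set
\[ A^\sigma(x,\theta)=\EE\exp\big(i\theta\cdot\nabla\sigma_X(x)+\nabla^2\sigma_X(x)\big)\in\mathcal A,\qquad x\in U,\ \theta\in\RR^d. \]
\end{definition}

\subsection{Main results}

\subsubsection{The generating function}

Smoothings exist for every $r$ (Lemma~\ref{lem:smoothing}). The next proposition identifies the part of $A^\sigma$ that matters as $r\to0$.

\begin{proposition}\label{prop:A}
Under A1, the formulas
\[ A_k(x,\theta)=\begin{cases}
\EE\big[e^{i\theta\cdot\nabla\rho_X(x)}(\nabla^2\rho_X(x))^k\big]/k! & k<c,\\[2pt]
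\lim_{r\to0}\EE\big[(1+i\theta\cdot\nabla\sigma_X(x))(\nabla^2\sigma_X(x))^c\big]/c! & k=c,\\[2pt]
0&k>c
\end{cases} \]
define a smooth function $A$ that does not depend on the choice of smoothings. Its Taylor coefficients are continuous linear functionals of $f\in C^\infty(M)$, and $A_1(x,0)=\nabla^2F(x)$. For $x\in U$, $|\theta|\le1$ and every $k$,
\begin{equation}\label{eq:Aapprox}
|A^\sigma_k-A_k|\le Cr^{c-k}(r+|\theta|^2)\log(1/r).
\end{equation}
\end{proposition}

Assume A1--A3. Since $A_0(x,0)=1$ and $\nabla F(0)=0$, Taylor's formula gives
\begin{equation}\label{eq:log}
n\log R_nA\Big(\frac u{\sqrt n},\frac t{\sqrt n}\Big)\sim it\cdot Hu-\tfrac12t\cdot\Sigma t+H+\sum_{j\ge1}n^{-j/2}\mathcal L_j(u,t),
\end{equation}
where $\mathcal L_j$ is an $\mathcal A$-valued polynomial. A monomial of degree $m$ in $[\log A]_k$ contributes to $j=2k+m-2$, so $\mathcal L_j$ has the parity of $j$.

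\begin{definition}\label{def:P}
Define polynomials $Q_j$ by the identity of formal series
\[ \Big[\exp\Big(H+\sum_{j\ge1}h^j\mathcal L_j\Big)\Big]_d=\det H\,\Big(1+\sum_{j\ge1}h^jQ_j\Big), \]
and polynomials $P_j$ by
\[ \gamma(u)P_j(u)=\frac{\det H}{(2\pi)^d}\int_{\RR^d}e^{it\cdot Hu-t\cdot\Sigma t/2}\,Q_j(u,t)\,dt . \]
Set $\gamma_n=\gamma\,\big(1+\sum_{j=1}^{2c-1}n^{-j/2}P_j\big)$.
\end{definition}

Each $P_j$ has the parity of $j$. It is also \emph{of classical type}, by which we mean the following. On the densities satisfying A1--A3 with a given mean $p$, its coefficients are rational functions, with nonvanishing denominators, of finitely many continuous linear functionals of $f$. Here the denominators are powers of $\det H\det\Sigma$.

\subsubsection{Edgeworth expansions}

Fix $\chi_0\in C_c^\infty(\operatorname{int}U)$ equal to $1$ on a ball $U_0$ about $p$. For functions on $\RR^d$ write
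\[ \|g\|_{(n)}=\int_{\RR^d}|g|+\sup_{\sqrt n\,U_0}|g| . \]

\begin{theorem}\label{thm:main}
Let $M$ be a compact connected homogeneous Riemannian manifold whose cut loci have codimension $c$. Under A1--A3, for every $\delta>0$,
\[ \|g_n-\gamma_n\|_{(n)}=O(n^{-c+\delta}). \]
\end{theorem}

On the unit sphere $S^d$ with $d\ge2$, we have $\det\nabla^2\rho_y(0)=O(s^{1-d})$, which is integrable. So we may set
\[ A^*(x,\theta)=A(x,\theta)-\tfrac12\EE\big[(\theta\cdot\nabla\rho_X(0))^2(\nabla^2\rho_X(0))^d\big]/d! . \]
Using $A^*$ instead of $A$ in Definition~\ref{def:P} leaves $P_1,\dots,P_{2d-1}$ unchanged and gives a polynomial $P^*_{2d}$ of classical type. With $\hat w=w/|w|$ and $z=\Sigma^{-1}Hu$, put
\begin{align}
\Xi&=-\frac{\pi^2f(-p)}{\det H}\int_{|w|\le\pi/\lambda}\hat w\hat w^\top\det\Big(H-\frac\pi{|w|}(I-\hat w\hat w^\top)\Big)\,dw,\label{eq:Xi}\\
\widehat P_{2d}(u)&=P^*_{2d}(u)+\tfrac12\big(z\cdot\Xi z-\tr(\Xi\Sigma^{-1})\big),\qquad
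\widehat\gamma_n=\gamma_n+n^{-d}\gamma\widehat P_{2d}.\notag
\end{align}

\begin{theorem}\label{thm:sphere}
Let $M=S^d$ with $d\ge2$.
\begin{enumerate}
\item[i.] Under A1--A3, $\|g_n-\widehat\gamma_n\|_{(n)}=O(n^{-d-1/40})$.
\item[ii.] The polynomial $\widehat P_{2d}$ is not of classical type. There is a line $f_0+tf_1$ of positive densities, satisfying A1--A3 with mean $p$ for small $|t|$, along which $\widehat P_{2d}$ is not a $C^d$ function of $t$.
\end{enumerate}
\end{theorem}

Part~ii is proved in Section~\ref{ss:nonclassical}. The two expansions follow from the next two propositions, which are proved in Sections~\ref{s:means} and~\ref{s:spheres}. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\begin{proposition}\label{prop:weak}
Assume A1--A3 and let $\delta>0$. Then $\PP(|Z_n|>n^\delta)$ is negligible. Moreover, uniformly over functions $\varphi$ with $\|\varphi\|_{C^2(\RR^d)}\le1$,
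\begin{enumerate}
\item[i.] $\EE\varphi(Z_n)=\int\varphi\gamma_n+O(n^{-c+\delta})$;
\item[ii.] $\EE\varphi(Z_n)=\int\varphi\widehat\gamma_n+O(n^{-d-1/30+\delta})$ if $M=S^d$ and $d\ge2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:regular}
Under A1 and A2, $\muu_n$ has a smooth density. For every $k$, the functions $\tilde g_n(u)=\chi_0(u/\sqrt n)g_n(u)$ are bounded in $W^{k,1}(\RR^d)$, uniformly in $n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:sphere}.i]
By Proposition~\ref{prop:weak}, $\|g_n-\tilde g_n\|_{(n)}$ is negligible. The difference $\Delta=\tilde g_n-\gamma_n$ is bounded in every $W^{k,1}$, hence in every $C^k$. Let $\vartheta$ be a Schwartz function whose Fourier transform is $1$ near $0$, and let $\vartheta_h=h^{-d}\vartheta(\cdot/h)$. Taylor's formula and Proposition~\ref{prop:weak}.i give, respectively,
\[ \|\Delta-\Delta*\vartheta_h\|_{(n)}\le C_kh^k,\qquad \|\Delta*\vartheta_h\|_{(n)}\le Ch^{-d-2}n^{-c+\delta}. \]
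Take $h=n^{-\delta}$ and $k\ge c/\delta$. Since $\delta$ is arbitrary, Theorem~\ref{thm:main} follows. The same argument applies to $\widehat\gamma_n$.
\end{proof}

To write out the first term, let $\kappa=\EE(\log_pX)^{\otimes3}$, $T=\nabla^3F(0)$ and
\[ C_{ij,k}=\tfrac12\big(\partial_i\Sigma_{jk}+\partial_j\Sigma_{ik}-\partial_k\Sigma_{ij}\big)(0). \]
Upper indices denote inverse matrices, and repeated indices are summed.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the total variation error in the CLT is $O(n^{-1/2})$. With $z=\Sigma^{-1}Hu$,
\begin{align*}
P_1(u)={}&\tfrac16\kappa_{ijk}\big(z_iz_jz_k-3z_i\Sigma^{jk}\big)+T_{ijk}\big(H^{ij}u_k-\tfrac12u_iu_jz_k\big)\\
&+C_{ij,k}\big(u_i(z_jz_k-\Sigma^{jk})-H^{ij}z_k\big).
\end{align*}
Every moment of $Z_n$ equals that of $\gamma_n$ up to $O(n^{-c+\delta})$. In particular,
\begin{align*}
\EE(\log_p\muu_n)_l&=n^{-1}H^{lk}\big(H^{ij}C_{ki,j}-\tfrac12T_{kij}\Gamma_{ij}\big)+O(n^{-3/2+\delta}),\\
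n\,\EE\,\dd^2(\muu_n,p)&=\tr\Gamma+\sum_{j=1}^{c-1}n^{-j}\int|u|^2P_{2j}\gamma+O(n^{-c+\delta}).
\end{align*}
\end{corollary}

\begin{proof}
With subscripts denoting partial derivatives, a smooth function satisfies $2\sigma_{ij}\sigma_k=\partial_i(\sigma_j\sigma_k)+\partial_j(\sigma_i\sigma_k)-\partial_k(\sigma_i\sigma_j)$. So the coefficient of $i\theta_k$ in $A_1(0,\theta)$ is the matrix $(C_{ij,k})_{ij}$. Hence
\[ Q_1=-\tfrac16\kappa(it,it,it)+\tfrac12T(u,u,it)+\tfrac12(\partial_u\Sigma)(it,it)+H^{jk}\big(T_{jkl}u_l+iC_{jk,l}t_l\big). \]
In Definition~\ref{def:P}, multiplication by $it$ becomes differentiation of the Gaussian with respect to $Hu$. This gives $P_1$. The claim on moments follows from Theorem~\ref{thm:main}, because $|Z_n|\le C\sqrt n$ and $\PP(|Z_n|>n^\delta)$ is negligible for every $\delta>0$. The bias is the Gaussian integral $n^{-1}\int uP_1\gamma$.
\end{proof}

\begin{expl}\label{e:vmf}
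On the circle $\RR/2\pi\mathbb Z$ with $p=0$, we have $F''(x)=1-2\pi f(x+\pi)$ and $\Sigma(x)=2F(x)$. Under A1--A3, the bias of $\muu_n$ is therefore $\pi f'(\pi)\Sigma/(nH^3)+O(n^{-3/2+\delta})$. The leading term comes entirely from the cut locus.

On $S^d$ with $d\ge2$, let $f$ be a smooth density that is a strictly decreasing function of $\phi=\dd(p,\cdot)$, such as a von Mises--Fisher density. Reflection in the bisector of $p$ and $x$ shows that $F(x)>F(p)$ for $x\ne p$. By \cite{Tra19}, $H=\alpha I$ with
\[ \alpha=\frac{\operatorname{vol}(S^{d-1})}d\int_0^\pi f\,d(\phi\sin^{d-1}\phi), \]
which is positive by integration by parts. So A1--A3 hold. The odd polynomials vanish by symmetry, and the CLT of \cite{Tra19} has total variation error $O(1/n)$. If $\omega_d$ is the volume of the unit ball, then $\Xi=(-1)^d\pi^{d+2}\omega_df(-p)\,I/(d\alpha^d)$.
\end{expl}

\begin{remark}
The ball in \eqref{eq:Xi} can be interpreted as a hole in the data. At scale $1/n$, one observation near the antipode turns $S$ into a function of the form $\frac12w\cdot Hw-\pi|w|-\zeta\cdot w$. Its global minimizers satisfy $|w|\ge\pi/\lambda$, in analogy with the trust region problem \cite{MS83}. In this model the antipode of the sample mean keeps a distance $\pi/(n\lambda)$ from the observation. This picture motivates the smoothing chosen in Section~\ref{s:spheres}, but the proofs do not rely on it.
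\end{remark}

\section{Derivative tensors near the cut locus}\label{s:tensors}

\subsection{Smoothing the squared distance function}

In this subsection derivatives are covariant. The bounds on $U$ are the same in coordinates.

\begin{lemma}\label{lem:smoothing}
Off the cut locus, $|\nabla^2\rho|\le C/s$ and $|\nabla^3\rho|\le C/s^3$. For every $r$ there is an $r$-smoothing $\rho^r$ whose Hessian is $Cr^{-3}$-Lipschitz in $(x,y)$.
\end{lemma}

\begin{proof}
The Hessian comparison theorem gives $\nabla^2\rho\le C$. Let $x\ne y$, and let $t$ be half the minimum of $s(x,y)$ and the injectivity radius. The minimal geodesic from $y$ to $x$ stays minimal when extended by length $t$ to a point $x'$. So $\dd(\cdot,y)+\dd(\cdot,x')$ has a minimum at $x$, and there
\[ \nabla^2\dd(\cdot,y)\ge-\nabla^2\dd(\cdot,x')\ge-C/t. \]
This proves the first bound.

The time-one geodesic flow, applied to vectors $v\in T_yM$ of bounded length, parametrizes the graph of $d\rho_y$. In local coordinates write it as $v\mapsto(x(v),\xi(v))$. This map has bounded derivatives, and its differential is uniformly injective. Since $D\xi=\nabla^2\rho\,Dx$, we get $|(Dx)^{-1}|\le C/s$. Differentiating $D\xi=\nabla^2\rho\,Dx$ once more gives the second bound.

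Let $\mathcal T$ be the average in $x$ against a smooth radial bump of radius $r/8$ and total mass one. Put $\chi=\mathcal T1_{\{s<r/2\}}$ and $\rho^r=\rho+\chi(\mathcal T\rho-\rho)$. Then $\chi=1$ on $\{s<3r/8\}$ and $\chi=0$ on $\{s>5r/8\}$. We have $|\mathcal T\rho-\rho|\le Cr$, and for $j\ge1$ we have $|\nabla^j\mathcal T\rho|\le Cr^{1-j}$ and $|\nabla^j\chi|\le Cr^{-j}$. The bounds on derivatives in $x$ follow. By $G$-invariance, a derivative in $y$ along a Killing field is minus the derivative in $x$ along that field.
\end{proof}

\subsection{Minors of the Hessian}\label{ss:minors}

A minor of order $0$ is the constant $1$.

\begin{lemma}\label{lem:div}
Let $\sigma$ be a smooth function on an open subset of $\RR^d$, let $v=\nabla\sigma$, and let $m$ be a minor of $\nabla^2\sigma$ of order $k\ge1$. Let $m'$ range over the minors of order $k-1$. Then $m$ is a linear combination, with universal coefficients, of terms $\partial_l(v_jm')$. Likewise each $v_im$ is such a combination of terms $\partial_l(v_jv_{j'}m')$.
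\end{lemma}

\begin{proof}
The minors are the coefficients of the forms
\[ dv_{b_1}\wedge\dots\wedge dv_{b_k}=d(v_{b_1}dv_{b_2}\wedge\dots\wedge dv_{b_k}), \]
which proves the first claim. For the second, fix $b_0,\dots,b_k$ and set
\[ \omega_j=(-1)^jv_{b_j}\bigwedge_{l\ne j}dv_{b_l},\qquad 0\le j\le k. \]
We must treat the coefficients of $\omega_0$. For $j\ge1$, the form
\[ \omega_0-\omega_j=(-1)^{j-1}d\Big(v_{b_0}v_{b_j}\bigwedge_{l\ne0,j}dv_{b_l}\Big) \]
has coefficients of the required kind. So it suffices to treat $\sum_j\omega_j$. Its value on $(e_{a_1},\dots,e_{a_k})$ is the determinant with rows $(v_{b_j})_j$, $(\partial_{a_1}v_{b_j})_j,\dots,(\partial_{a_k}v_{b_j})_j$. Since the Hessian is symmetric, this is also the value on $(e_{b_0},\dots,e_{b_k})$ of
\[ d\sigma\wedge dv_{a_1}\wedge\dots\wedge dv_{a_k}=-d\big(v_{a_1}\,d\sigma\wedge dv_{a_2}\wedge\dots\wedge dv_{a_k}\big), \]
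which again has coefficients of the required kind.
\end{proof}

For a smooth function $h$ on $\RR^d$ and a minor $m$ of order $k$, put
\[ I^\sigma(x)=\EE\big[h(\nabla\sigma_X(x))\,m(\nabla^2\sigma_X(x))\big]. \]

\begin{lemma}\label{lem:moments}
Assume A1. For every $j$, the following hold in $C^j(U)$ for $r$-smoothings $\sigma$. The constants are proportional to the $C^j$ norm of $h$ on a fixed ball.
\begin{enumerate}
\item[a.] If $k<c$, then $I^\rho$ is smooth and $I^\sigma=I^\rho+O(r^{c-k})$. If $k\ge c$, then $I^\sigma=O(r^{c-k}\log(1/r))$.
\item[b.] Let $h$ be affine. If $k\le c$, then $I^\sigma=I+O(r^{c-k+1})$ for a smooth function $I$ independent of $\sigma$. If $k>c$, then $I^\sigma=O(r^{c-k+1}\log(1/r))$.
\item[c.] If $h$ is constant and $k\le c$, then $I^\sigma=I+O(r^{c-k+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose isometries $\Phi_x$, smooth in $x\in U$, with $\Phi_xp=x$ and $\Phi_0=\mathrm{id}$. Since $\sigma_{\Phi_xy}=\sigma_y\circ\Phi_x^{-1}$, there are smooth tensors $E(x)$ and $E'(x)$, with $E(0)=I$ and $E'(0)=0$, such that
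\begin{equation}\label{eq:transport}
\nabla\sigma_{\Phi_xy}(x)=E\,\nabla\sigma_y(0),\qquad
\nabla^2\sigma_{\Phi_xy}(x)=E\,\nabla^2\sigma_y(0)E^\top+E'\,\nabla\sigma_y(0).
\end{equation}
The same holds for $\rho$. Substitute $\Phi_xy$ for $y$ in the integral defining $I^\sigma$. Now $x$ occurs only in $E$, $E'$ and $f(\Phi_xy)$. So each $x$-derivative of the integrand is bounded by $C\max(s,r)^{-k}$, where $s=s(p,y)$. For $\rho$ the bound is $Cs^{-k}$, and the two integrands agree on $\{s>r\}$. Summing \eqref{eq:tube} over dyadic shells proves (a).

The same substitution gives $F(x)=\int\rho_y(p)f(\Phi_xy)\,dV(y)$, and it can be made near any point. So $F$ is smooth, and
\begin{equation}\label{eq:Fr}
\EE\sigma_X=F+O(r^{c+1})\quad\text{in }C^j(U).
\end{equation}
This proves (b) for $k=0$. For $k\ge1$, Lemma~\ref{lem:div} writes $I^\sigma$ as a sum of first derivatives of expressions of order $k-1$, and (a) applies to these. If $h$ is constant, these expressions have linear $h$, and (b) applies to them. This proves (c), which is trivial for $k=0$.
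\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Write $e^{i\theta\cdot v}=1+i\theta\cdot v+h_\theta(v)$, where $h_\theta=O(|\theta|^2)$. Apply Lemma~\ref{lem:moments}.b to the affine part and Lemma~\ref{lem:moments}.a to $h_\theta$. This gives the limit defining $A_c$ and the bound \eqref{eq:Aapprox}. By the proof of the lemma, $A$ is smooth, and each Taylor coefficient is a finite sum of integrals of derivatives of $f$ against integrable functions. Finally, $A_1(x,0)=\nabla^2F(x)$ by \eqref{eq:Fr}.
\end{proof}

\section{Behavior of sample Fr\'echet means}\label{s:means}

Assume A1--A3, fix $0<\epsilon<1/100$, and let $n$ be large. We write $\tO(b)$ for a quantity bounded by $C_\epsilon n^{C\epsilon}b$, where the constant in the exponent depends only on $d$. The letter $a$ denotes small positive constants. Set
\[ \ell=n^{-1+\epsilon},\qquad L=n^{-7/8},\qquad U_n=\{|x|\le n^{-1/2+2\epsilon}\}. \]
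The scale $L$ is needed only in Section~\ref{s:spheres}. Throughout, $\sigma$ is an $r$-smoothing with $a/n\le r\le\ell$, and $\|\varphi\|_{C^2}\le1$. Put $S^\sigma=\sum_i\sigma_{X_i}$, and write $S^\ell$ and $S^L$ for the sums formed with $\rho^\ell$ and $\rho^L$.

Choose an open ball $\OO$ whose closure avoids $\CC_p$ and the zeros of $f$. Take $U$ so small that $\nabla^2F\ge\lambda/2$ on $U$ and $s$ is bounded below on $U\times\OO$. Then $\sigma=\rho$ on $U\times\OO$. The map $y\mapsto\nabla\rho_y(x)$ is a linear image of $\log_x$, so it is a diffeomorphism from $\OO$ onto its image, with bounds uniform in $x\in U$. Fix $b\in C_c^\infty(\OO)$ with $0\le b\le1$ and $b=1$ on a smaller ball, and set
\[ W=1-\prod_{i=1}^n(1-b(X_i)). \]
This weight serves to make Fourier integrals converge.

\subsection{The signed count of critical points}

Let $\zeta$ be a random vector, independent of the sample, with a smooth density $\delta_\tau$ supported in $\{|\zeta|\le\tau\}$, where $\tau\le1$. All estimates below are uniform in $\tau$. Put
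\[ \ZZ=\{x\in U_n:\nabla S^\sigma(x)=\zeta\},\qquad J(x)=\delta_\tau(\nabla S^\sigma(x))\det\nabla^2S^\sigma(x). \]
By Sard's theorem, the points of $\ZZ$ are almost surely nondegenerate. Let $\sgn(x)$ be the sign of $\det\nabla^2S^\sigma(x)$. For a fixed sample and a bounded function $w$, the area formula gives
\begin{equation}\label{eq:area}
\EE_\zeta\sum_{x\in\ZZ}w(x)=\int_{U_n}w\,|J| .
\end{equation}

\begin{lemma}\label{lem:fourier}
\begin{enumerate}
\item[a.] Let $j\in\{1,2\}$, and let $h\ge0$ be a function on $M^j$ that vanishes when any argument lies in $\OO$. Then, for $x\in U$,
\[ \EE\big[h(X_1,\dots,X_j)\,W\delta_\tau(\nabla S^\sigma(x))\big]\le Cn^{-d/2}\,\EE h. \]
\item[b.] Up to a negligible error, $\lim_{\tau\to0}\EE\big[W\sum_{x\in\ZZ}\sgn(x)\varphi(\sqrt nx)\big]$ equals
\begin{equation}\label{eq:q}
q^\sigma(\varphi)=(2\pi)^{-d}\iint_{|u|,|t|\le n^{2\epsilon}}\varphi(u)\Big[\Big(R_nA^\sigma\Big(\frac u{\sqrt n},\frac t{\sqrt n}\Big)\Big)^n\Big]_d\,dt\,du.
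\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Define $A^b$ like $A^\sigma$, with an extra factor $b(X)$ in the expectation. Since $\mathcal A$ is commutative, independence gives
\begin{align*}
\Psi(x,\theta)&:=\EE\big[W\exp(i\theta\cdot\nabla S^\sigma+\nabla^2S^\sigma)\big]\\
&=(A^\sigma)^n-(A^\sigma-A^b)^n=A^b\sum_{k=0}^{n-1}(A^\sigma)^k(A^\sigma-A^b)^{n-1-k}.
\end{align*}
In the variable $v=\nabla\rho_y(x)$, $A^b$ is the Fourier transform of a smooth compactly supported function. Hence, uniformly in $x\in U$,
\[ |A^b|\le C(1+|\theta|)^{-d-1},\qquad|A^b_0|\le\EE b(X)-a\min(1,|\theta|^2). \]
Also $|A^\sigma_0-A^b_0|\le1-\EE b(X)$. So $|A_0^\sigma|$ and $|A_0^\sigma-A^b_0|$ are both at most $e^{-a\min(1,|\theta|^2)}$. The components of positive degree are $O(n^d)$, and a nonzero product contains at most $d$ of them. Therefore
\[ |\Psi|\le n^C(1+|\theta|)^{-d-1}e^{-an\min(1,|\theta|^2)},\qquad|\Psi_0|\le2e^{-an\min(1,|\theta|^2)}. \]

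These bounds give $\int|\Psi_0|\,d\theta\le Cn^{-d/2}$. By Fourier inversion, $\EE[W\delta_\tau(\nabla S^\sigma(x)+w)]\le Cn^{-d/2}$ for every $w\in\RR^d$. Applying this to $X_{j+1},\dots,X_n$ proves (a).

Similarly $\EE[WJ(x)]\to(2\pi)^{-d}\int\Psi_d\,d\theta$, boundedly, as $\tau\to0$. The region $|\theta|>n^{-1/2+2\epsilon}$ is negligible, and so is the term $(A^\sigma-A^b)^n$ on the remaining region. Now (b) follows from \eqref{eq:area} by rescaling.
\end{proof}

\subsection{Typical samples}

The mixed derivative $\nabla_xd_y\rho$ is invertible at $x=0$ for $y\in\OO$. So there are smooth vector fields $V_1,\dots,V_d$ in the variable $y$, supported in $\{b=1\}$, with $\EE\nabla(V_j\rho_X)(0)=e_j$. Let $V_j$ act on $M^n$ by moving all observations at once. Its divergence with respect to $\mu^{\otimes n}$ is
\[ D_j=\sum_i\frac{\operatorname{div}(fV_j)}f(X_i), \]
a sum of bounded centered terms (taken to be zero outside $\OO$). On $U$, the function $V_jS=V_jS^\sigma=V_jS^\ell$ is smooth in $x$, with all derivatives $O(n)$.

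Let $\Theta$ be the function of the sample that is the maximum of
\begin{gather*}
n^{-1/2-\epsilon}\max_j\Big\{\sup_M|S-nF|,\ |\nabla S^\ell(0)|,\ |\nabla V_jS(0)-ne_j|,\ |D_j|\Big\},\\
n^{-1+\epsilon/3}\sup_U|\nabla^2S^\ell-n\nabla^2F|,\qquad n^{-23/24}\sup_U|\nabla^2S^L-n\nabla^2F|,\\
n^{-2\epsilon}\sup_{x\in U}\sum_i\big(3-s(x,X_i)/\ell\big)_+ .
\end{gather*}
It is $n^C$-Lipschitz on $M^n$. Replacing one observation changes it by $o(1)$, uniformly.

\begin{lemma}\label{lem:typical}
Both $\PP(\Theta>1/2)$ and $\EE[W1_{\{\Theta\ge1\}}\#\ZZ]$ are negligible. On $\{\Theta<3\}$ the following hold.
\begin{enumerate}
\item[a.] $W=1$, $\muu_n\in U$, and $|\nabla^2S^\sigma|\le Cn^{1+2\epsilon}$ on $U$.
\item[b.] $S^\ell$ is strictly convex on $U$ and has a critical point $\tilde x$. This point is a smooth function of the sample, with $|\tilde x|\le Cn^{-1/2+\epsilon}$ and $|V_j\tilde x|\le C$.
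\item[c.] For $|\zeta|\le1$, all solutions of $\nabla S^\sigma=\zeta$ in $U$ and all minimizers of $S-\zeta\cdot x$ on $U$ lie within $Cn^{-1+2\epsilon}$ of $\tilde x$. At these points, $S$ and $S^\sigma$ equal $S^\ell(\tilde x)+\tO(1/n)$.
\item[d.] $\sum_{x\in\ZZ}\sgn(x)=1$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Bernstein's inequality on a net of polynomial size, using \eqref{eq:Fr} for the means. The summands in the first and third lines of the definition of $\Theta$ are bounded, and the sum in the third line has mean at most $Cn^\epsilon$. The second line uses smoothing scales $r'=n^{-1+e}$ with $e\in\{\epsilon,1/8\}$. By \eqref{eq:tube}, its summands have size and variance at most $C/r'$. A deviation of order $n^{1-e/3}$ thus has probability at most $C\exp(-an^{e/3})$. So $\PP(\Theta>1/2)$ is negligible.

If $\Theta\ge1$, then $\Theta>1/2$ whatever the value of $X_1$. The latter event is independent of $X_1$ and has negligible probability. Moreover $W\le\sum_ib(X_i)$, $|\det\nabla^2S^\sigma|\le n^C$, and $\EE[b(X_1)\delta_\tau(\nabla\rho_{X_1}(x)+w)]\le C$ for every $w$. With \eqref{eq:area}, this proves the second claim.

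Let $\Theta<3$. Since $\nabla V_jS(0)\ne0$, some $X_i$ lies in $\{b=1\}$, so $W=1$. The bound on $S-nF$ and A2 give $\muu_n\in U$. We have $n\lambda/4\le\nabla^2S^\ell\le Cn$ on $U$. This and the implicit function theorem give (b).

Near each point of $U$, at most $3n^{2\epsilon}$ summands of $S-S^\ell$ or of $S^\sigma-S^\ell$ are nonzero. This gives the Hessian bound in (a). It also shows that both differences are $Cn^{2\epsilon}$-Lipschitz and bounded by $Cn^{2\epsilon}\ell$. The strong convexity of $S^\ell$ now yields (c). It also yields $(x-\tilde x)\cdot(\nabla S^\sigma(x)-\zeta)>0$ on $\partial U_n$. So $\nabla S^\sigma-\zeta$ has degree one on $U_n$, which is (d).
\end{proof}

Taking $\zeta=0$ in (c) shows that $\PP(|Z_n|>n^{2\epsilon})$ is negligible. This is the first claim of Proposition~\ref{prop:weak}.

\subsection{Comparison with the global minimum}

Call $x\in U_n$ \emph{faithful} if $s(x,X_i)>r$ for all $i$, and $x$ is the only minimizer on $U$ of $x'\mapsto S(x')-\nabla S^\sigma(x)\cdot x'$. Let $N$ be the number of points of $\ZZ$ that are not faithful. Set
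\begin{equation}\label{eq:E}
\mathcal E(\sigma)=\sup_\tau\EE\big[N1_{\{\Theta\le2\}}\big]=\sup_\tau\int_{U_n}\EE\big[|J(x)|\,1_{\{\Theta\le2,\ x\text{ not faithful}\}}\big]dx .
\end{equation}
The next lemma is the main step. Its point is the factor $1/n$.

\begin{lemma}\label{lem:compare}
Up to a negligible error, $\EE\varphi(Z_n)=q^\sigma(\varphi)+\tO(\mathcal E(\sigma)/n)$.
\end{lemma}

\begin{proof}
Work on $\{\Theta<3\}$. Let $x_\zeta$ minimize $S-\zeta\cdot x$ on $U$. It is unique for almost every $\zeta$, since the minimum value is concave in $\zeta$. Define a signed measure and a number by
\begin{align*}
\int w\,d\nu&=\sum_{x\in\ZZ}\sgn(x)w(x)-w(x_\zeta),\\
\Lambda&=\sum_{x\in\ZZ}\sgn(x)\big(S^\sigma(x)-\zeta\cdot x\big)-\big(S(x_\zeta)-\zeta\cdot x_\zeta\big).
\end{align*}
By Lemma~\ref{lem:typical}.d, $\nu$ has total mass zero. A faithful point of $\ZZ$ must be $x_\zeta$. So $\nu=0$ and $\Lambda=0$ when $N=0$, and in general the total variation of $\nu$ is at most $3N$. Put $\xi=\int x\,d\nu$. Lemma~\ref{lem:typical}.c and Taylor's formula at $\tilde x$ give
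\begin{align}
\Lambda&=\tO(N/n),\label{eq:c1}\\
\int\varphi(\sqrt nx)\,d\nu&=\sqrt n\,\nabla\varphi(\sqrt n\tilde x)\cdot\xi+\tO(N/n),\label{eq:c2}\\
\int V_jS\,d\nu&=n\xi_j+\tO(N/\sqrt n).\label{eq:c3}
\end{align}
For \eqref{eq:c3} we used $\nabla V_jS=ne_j+\tO(\sqrt n)$ on $U_n$.

We claim that $\EE_\zeta\Lambda$ is a locally Lipschitz function of the sample and that, almost everywhere,
\begin{equation}\label{eq:envelope}
V_j\,\EE_\zeta\Lambda=\EE_\zeta\int V_jS\,d\nu .
\end{equation}
The minimum of $S-\zeta\cdot x$ is Lipschitz in the sample, and its $V_j$-derivative is $(V_jS)(x_\zeta)$ wherever it exists. By \eqref{eq:area}, the $\zeta$-average of the signed sum in $\Lambda$ is $\int(S^\sigma-x\cdot\nabla S^\sigma)J$. The restriction of $J$ to $U$ has compact support inside $U_n$. Put $w=\nabla V_jS$. The adjugate of a Hessian is divergence free, so
\[ V_jJ=\operatorname{div}\big(\delta_\tau(\nabla S^\sigma)\operatorname{adj}(\nabla^2S^\sigma)\,w\big). \]
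Since $\nabla(S^\sigma-x\cdot\nabla S^\sigma)=-(\nabla^2S^\sigma)x$, integration by parts in $x$ gives
\[ V_j\int(S^\sigma-x\cdot\nabla S^\sigma)J=\int(V_jS-x\cdot w)J+\int(x\cdot w)J=\int(V_jS)J . \]
This proves \eqref{eq:envelope}.

Let $\chi=\min(1,(2-\Theta)_+)$ and $\chi_j=\chi\,\partial_j\varphi(\sqrt n\tilde x)$. These are Lipschitz functions of the sample, supported in $\{\Theta\le2\}$. Combine \eqref{eq:c2}, \eqref{eq:c3} and \eqref{eq:envelope}, and then integrate by parts on $M^n$:
\begin{align*}
\EE\Big[\chi\int\varphi(\sqrt nx)\,d\nu\Big]
&=n^{-1/2}\sum_j\EE\big[\chi_j\,V_j\EE_\zeta\Lambda\big]+\tO(\mathcal E(\sigma)/n)\\
&=-n^{-1/2}\sum_j\EE\big[(V_j\chi_j+\chi_jD_j)\Lambda\big]+\tO(\mathcal E(\sigma)/n).
\end{align*}
The terms containing $V_j\chi$ are bounded by $n^CN$ and vanish outside $\{1\le\Theta\le2\}$, so they are negligible by Lemma~\ref{lem:typical}. The rest of $V_j\chi_j+\chi_jD_j$ is $\tO(\sqrt n)$, because $|V_j\tilde x|\le C$. By \eqref{eq:c1}, the whole expression is $\tO(\mathcal E(\sigma)/n)$ up to a negligible error.

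It remains to identify the two parts of the left side. In the signed sum we may replace $\chi$ by $W$, since $0\le W-\chi\le W1_{\{\Theta\ge1\}}$. Let $\tau\to0$ and apply Lemma~\ref{lem:fourier}.b. In the other part $x_\zeta\to\muu_n$, because $\muu_n$ is almost surely unique and lies in $U$. Finally, $\EE(1-\chi)$ is negligible.
\end{proof}

We will use the following criterion. Suppose that $\Theta\le2$ and $J(x)\ne0$, and let $\mathcal B_x$ be the ball of radius $n^{-1+3\epsilon}$ about $x$. By Lemma~\ref{lem:typical}.c, $\mathcal B_x$ contains all minimizers in the definition of faithfulness. Therefore $x$ is faithful if
\begin{equation}\label{eq:criterion}
\min_is(x,X_i)>r,\qquad S\ge S^\sigma\text{ on }\mathcal B_x,\qquad S^\sigma\text{ is strictly convex on }\mathcal B_x .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weak}.i]
Take $\sigma=\rho^\ell$. If $s(x,X_i)>3n^{-1+3\epsilon}$ for all $i$, then $S=S^\sigma=S^\ell$ on $\mathcal B_x$, and \eqref{eq:criterion} holds. For each $i$, the opposite inequality has probability $\tO(n^{-c})$ by \eqref{eq:tube}. In \eqref{eq:E}, the volume of $U_n$ is $\tO(n^{-d/2})$ and the determinant is $\tO(n^d)$. So Lemma~\ref{lem:fourier}.a gives
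\[ \mathcal E(\sigma)=\tO\big(n^{-d/2}\cdot n^d\cdot n\cdot n^{-c}\cdot n^{-d/2}\big)=\tO(n^{1-c}). \]
By Lemma~\ref{lem:compare}, $\EE\varphi(Z_n)=q^\sigma(\varphi)+\tO(n^{-c})$.

On the domain of integration in \eqref{eq:q}, we have $R_nA=1+\tO(1/n)$, and \eqref{eq:Aapprox} gives $R_nA^\sigma-R_nA=\tO(n^{-c-1})$. Hence
\[ n\log R_nA^\sigma=n\log R_nA+\tO(n^{-c}). \]
On this domain the terms with $j\ge1$ in \eqref{eq:log} tend to zero uniformly. Taylor's formula with remainder therefore gives
\[ [(R_nA^\sigma)^n]_d=\det H\,e^{it\cdot Hu-t\cdot\Sigma t/2}\Big(1+\sum_{j=1}^{2c-1}n^{-j/2}Q_j\Big)+\tO(n^{-c}). \]
The domain has volume $\tO(1)$. In the main term, extend the integral to all $t$ and then to all $u$. The Gaussian tails are negligible, so $q^\sigma(\varphi)=\int\varphi\gamma_n+\tO(n^{-c})$. Since $\epsilon$ is arbitrarily small, the claim follows.
\end{proof}

\subsection{Differentiability of the density}

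\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $K_1,\dots,K_k$ be Killing fields, acting diagonally on $M^n$. The sample mean is $G$-equivariant and volume is $G$-invariant. So, for $h\in C^\infty(M)$,
\[ |\EE(K_1\cdots K_kh)(\muu_n)|\le\|h\|_\infty\,\|K_k\cdots K_1f^{\otimes n}\|_{L^1}. \]
We show that the last norm is $O(n^{k/2})$. By the Leibniz rule, the derivative is a sum over partitions of $\{1,\dots,k\}$, in which different blocks act on different variables. Consider a partition with $m$ singletons and $m'$ larger blocks, so that $m+2m'\le k$. The variables of the larger blocks can be chosen in at most $n^{m'}$ ways. Fix them and integrate them out.

What remains is, up to a bounded factor, the expected absolute value of
\[ \sum_{i_1,\dots,i_m\text{ distinct}}\beta_1(X_{i_1})\cdots\beta_m(X_{i_m}), \]
where each $\beta_l$ has the form $Kf/f$. A smooth nonnegative function on $M$ satisfies $|df|^2\le Cf$. So $df$ vanishes where $f$ does, and the $\beta_l$ are centered with finite variance. Terms with different index sets are orthogonal. The expected absolute value is thus $O(n^{m/2})$, which proves the bound.

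Killing fields span every tangent space. So for each multi-index $\alpha$, $\chi_0\partial^\alpha h$ is a finite sum of terms $K_1\cdots K_j(wh)$ with $j\le|\alpha|$ and fixed $w\in C_c^\infty(\operatorname{int}U)$. Hence every distributional derivative of order $k$ of $\chi_0$ times the law of $\muu_n$ is a measure of total variation $O(n^{k/2})$. This holds for all $k$ and in any chart, so the law has a smooth density. Rescaling by $\sqrt n$ gives the uniform bounds.
\end{proof}

\section{The first non-classical term on spheres}\label{s:spheres}

Let $M=S^d$ with $d\ge2$. Then $c=d$, $s(x,y)=\dd(x,-y)$ and $\rho=\frac12(\pi-s)^2$. We keep the notations of Section~\ref{s:means}.

\subsection{A smoothing adapted to the Hessian}

We round off the cone $-\pi s$ just enough for the other observations to make the sum convex. Set
\[ \eta=n^{-1/30},\qquad r=\frac{\pi(1+3\eta)}{n\lambda}. \]
Choose a smooth even function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$ and $0\le\psi''\le1+\eta$, and with $\psi''$ constant near $0$. Then $\psi(t)\ge|t|$, and $0\le\psi'(t)\le(1+\eta)t$ for $t\ge0$. Since $\int_0^1\psi''=1$, we also have $\int_0^1|\psi''-1|\le2\eta$. The function
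\[ \sigma=\tfrac12(\pi^2+s^2)-\pi r\,\psi(s/r) \]
is an $r$-smoothing, and $\sigma\le\rho$. Its covariant Hessian has the radial eigenvalue $1-\pi\psi''(s/r)/r$ and the tangential eigenvalue $(s-\pi\psi'(s/r))\cot s$. For $s<\pi/2$, both are at least $-\pi(1+\eta)/r$. So in coordinates
\begin{equation}\label{eq:lower}
\nabla^2\sigma_y(x)\ge-n\lambda(1-\eta)-\tO(1)\qquad\text{for }x\in2U_n,\ s(x,y)<\pi/2.
\end{equation}

Write $y=-\exp_pv$ with $|v|\le r$. At $x=0$,
\begin{equation}\label{eq:cone}
\nabla\rho_y=\pi\hat v+O(r),\qquad\nabla^2\rho_y=-\frac\pi{|v|}(I-\hat v\hat v^\top)+O(1).
\end{equation}
The matrix $n^{-1}\nabla^2\sigma_y(0)$ is bounded. Up to $O(\eta)$, its eigenvalues are $-\lambda\psi''(t)$ and $-\lambda\psi'(t)/t$, where $t=|v|/r$. Since $|\psi'(t)-t|\le2\eta$ and $d\ge2$, the average of $|n^{-1}\nabla^2\sigma_y(0)+\lambda I|$ over $|v|\le r$ is $O(\eta)$. But $\det(H-\lambda I)=0$. Using \eqref{eq:transport} to move the base point, we conclude that
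\begin{equation}\label{eq:small}
\int_{s(x,y)\le r}\big|\det\big(H+n^{-1}\nabla^2\sigma_y(x)\big)\big|\,dV(y)\le C\eta\,n^{-d}\qquad\text{for }x\in U_n.
\end{equation}

\begin{lemma}\label{lem:sphereE}
For this smoothing, $\mathcal E(\sigma)=\tO(\eta\,n^{1-d})$.
\end{lemma}

\begin{proof}
In \eqref{eq:E}, call $X_i$ \emph{close} if $s(x,X_i)\le2L$. If no observation is close, then $S=S^\sigma=S^\ell$ on $\mathcal B_x$, and $x$ is faithful. By Lemma~\ref{lem:fourier}.a with $j=2$, samples with two or more close observations contribute
\[ \tO(n^2L^{2d})=\tO(n^{2-7d/4})=\tO(n^{1/2-d}). \]

Suppose that $X_i$ is the only close observation. On $\mathcal B_x$ we then have $S^\sigma-\sigma_{X_i}=S^L-\rho^L_{X_i}$. Since $\Theta\le2$, the Hessian of this function is $nH+O(n^{23/24})=nH+o(n\eta)$. By \eqref{eq:lower}, $S^\sigma$ is strictly convex on $\mathcal B_x$. As $S\ge S^\sigma$, criterion \eqref{eq:criterion} shows that $x$ is faithful unless $s(x,X_i)\le r$. In that case
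\[ |\det\nabla^2S^\sigma(x)|\le n^d\Big(\big|\det\big(H+n^{-1}\nabla^2\sigma_{X_i}(x)\big)\big|+C\eta\Big). \]
By Lemma~\ref{lem:fourier}.a and \eqref{eq:small}, each $i$ contributes $\tO(\eta\,n^{-d})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}.ii]
Lemmas~\ref{lem:compare} and~\ref{lem:sphereE} give $\EE\varphi(Z_n)=q^\sigma(\varphi)+\tO(\eta\,n^{-d})$. It remains to expand $q^\sigma$.

Let $x=u/\sqrt n$ and $\theta=t/\sqrt n$ with $|u|,|t|\le n^{2\epsilon}$. Expand $A^\sigma_k-A^*_k$ in $\theta$ to second order, and use Lemma~\ref{lem:moments}. The constant term is $O(r^{d-k+2})$ by (c), and the linear term is $O(r^{d-k+1}|\theta|)$ by (b). By (a), the remainder is $\tO(r^{d-k}|\theta|^3)$, and replacing $x$ by $0$ in the quadratic term costs $\tO(r^{d-k}|x||\theta|^2)$. At $x=0$ the quadratic term is an integral over $y=-\exp_pv$, $|v|\le r$, where $d\mu=(f(-p)+O(r))\,dv$. Altogether
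\begin{align*}
nR_n(A^\sigma-A^*)={}&-\frac{f(-p)}2\int_{|v|\le r}\Big((t\cdot\nabla\sigma_y)^2e^{\nabla^2\sigma_y/n}-(t\cdot\nabla\rho_y)^2e^{\nabla^2\rho_y/n}\Big)dv\\
&+\tO(n^{-d-1/2}),
\end{align*}
with derivatives taken at $0$. The right side is $\tO(n^{-d})$. Taking logarithms as in the proof of part~i, we obtain
\[ (R_nA^\sigma)^n-(R_nA^*)^n=e^{it\cdot Hu-t\cdot\Sigma t/2}\,e^H\,nR_n(A^\sigma-A^*)+\tO(n^{-d-1/2}). \]

Take the component of degree $d$, using $[e^He^B]_d=\det(H+B)$. The term with $\sigma$ is $\tO(\eta\,n^{-d})$ by \eqref{eq:small}. In the term with $\rho$, substitute $v=w/n$, and use \eqref{eq:cone} and $nr=\pi/\lambda+O(\eta)$. By \eqref{eq:Xi}, the result is
\[ \big[(R_nA^\sigma)^n-(R_nA^*)^n\big]_d=-\tfrac12n^{-d}\,(t\cdot\Xi t)\det H\,e^{it\cdot Hu-t\cdot\Sigma t/2}+\tO(\eta\,n^{-d}). \]
The Fourier integral in Definition~\ref{def:P} turns $-\frac12t\cdot\Xi t$ into $\frac12(z\cdot\Xi z-\tr(\Xi\Sigma^{-1}))$. Expanding $(R_nA^*)^n$ through order $n^{-d}$ as before gives $q^\sigma(\varphi)=\int\varphi\widehat\gamma_n+\tO(\eta\,n^{-d})$.
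\end{proof}

\subsection{Dependence on the density}\label{ss:nonclassical}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}.ii]
Let $f_0$ be a von Mises--Fisher density with mode $p$, so that $H=\alpha I$ with $\alpha>0$ (Example~\ref{e:vmf}). For $y=\exp_p(\phi\omega)$ with $|\omega|=1$, we have $\nabla\rho_y(0)=-\phi\omega$ and
\[ \nabla^2\rho_y(0)=\omega\omega^\top+\phi\cot\phi\,(I-\omega\omega^\top). \]
As functions of $y$, the constant $1$, the entries of the gradient and the upper triangular entries of the Hessian are linearly independent. Indeed, the gradient is odd in $\omega$ and the others are even. If $B$ is symmetric and $\tr(B\nabla^2\rho_y(0))$ is constant, then $\omega\cdot B\omega=\tr B$ for all $\omega$, which forces $B=0$ when $d\ge2$. So there is a smooth $f_1$ with
\[ \int f_1\,dV=0,\qquad\int\nabla\rho_y(0)f_1\,dV=0,\qquad\int\nabla^2\rho_y(0)f_1\,dV=e_1e_1^\top. \]
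For small $|t|$, the density $f_0+tf_1$ is positive and satisfies A1--A3 with mean $p$. It has $H=\alpha I+te_1e_1^\top$ and $\lambda=\alpha+\min(t,0)$.

The quantities $P_{2d}^*$, $H$, $\Sigma$ and $f(-p)>0$ are smooth in $t$. So if $\widehat P_{2d}$ were $C^d$ in $t$, the $(1,1)$ entry $\mathcal I(t)$ of the integral in \eqref{eq:Xi} would be too. With $\beta=\alpha-\pi/|w|$, the determinant in that integral equals
\[ \beta^{d-2}\big(\alpha(\beta+t)-(\alpha-\beta)\,t\,\hat w_1^2\big). \]
The part $\mathcal I_0(t)$ of the integral over $|w|\le\pi/\alpha$ is a polynomial in $t$, and $\mathcal I=\mathcal I_0$ for $t\ge0$. For $t<0$, the difference $\mathcal I-\mathcal I_0$ is the integral over the shell $0\le\beta\le|t|$. On this shell the determinant is $\alpha\beta^{d-2}(\beta-|t|(1-\hat w_1^2))+O(|t|^d)$, and
\[ \int_0^{|t|}\beta^{d-2}\big(\beta-|t|(1-\hat w_1^2)\big)\,d\beta=\frac{|t|^d}{d-1}\Big(\hat w_1^2-\frac1d\Big). \]
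The average of $\hat w_1^2(\hat w_1^2-1/d)$ over the unit sphere is the variance of $\hat w_1^2$, which is positive. Hence $\mathcal I-\mathcal I_0=a|t|^d+O(|t|^{d+1})$ for $t<0$, with $a>0$. So $\mathcal I$ is not $C^d$ at $0$. A polynomial of classical type would be real analytic in $t$.
\end{proof}

\begin{remark}
Homogeneity is what lets derivatives in $x$ be moved onto the density, in Lemma~\ref{lem:moments} and Proposition~\ref{prop:regular}. No description of the cut locus beyond \eqref{eq:tube} is needed for Theorem~\ref{thm:main}. We have shown that $2c-1$ is the exact number of classical terms only on $S^d$ with $d\ge2$. The results do not cover smeary means, for which A3 fails, or manifolds that are not homogeneous.
\end{remark}

\end{document}
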